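\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[round]{natbib}

\def\w{\mathbf{w}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\vv{\mathbf{v}}
\def\s{\mathbf{s}}
\def\X{\mathbf{X}}
\def\1{\mathbf{1}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\cS{\mathcal{S}}
\def\AUC{\mathbf{AUC}}
\def\BAUC{\mathbf{BAUC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof of the AUC Generalization Bound with Feature Selection for Positive-Unlabeled Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In positive-unlabeled (PU) classification, the area under the ROC curve (AUC) must be estimated without labeled negative samples. \citet{ren2018} bounded the estimation error uniformly over three classes of sparse linear scoring functions, using Vapnik--Chervonenkis (VC) theory. We give a self-contained proof of about one page. On the data and an auxiliary sample together, every sparse weight vector behaves like the shortest solution of a few linear equations. Such a solution is independent of all but a few sample points, so an ordinary Chernoff bound applies to it. The proof needs no VC dimension, Sauer's lemma or symmetrization by random signs. It treats the three classes at once and gives a two-sided bound with an explicit constant.
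\end{abstract}

\section{Introduction}

A PU learner receives $n_+$ positive samples and $n$ unlabeled samples, the latter drawn from a mixture of the two classes. \citet{ren2018} train a sparse linear scoring function on such data by maximizing the blind AUC (BAUC), which ranks the positive samples against the unlabeled ones. Their main result (their Theorem~2) bounds the gap between the estimated and the true AUC. A proof of this bound has to address three issues:
\begin{itemize}
\item The $nn_+$ comparisons share data points, so they are dependent.
\item The weight vector is chosen from an infinite class after the data are seen.
\item The bound must depend on the number of selected features, and only logarithmically on the total number.
\end{itemize}

The usual proofs reduce to independent terms, introduce an auxiliary (``ghost'') sample, swap its points at random with the data, and bound a growth function. We replace the last two steps by one observation: the shortest vector in a $d$-dimensional polyhedron is determined by at most $d$ of the constraints. This makes the class finite. It also leaves all but $d$ of the terms independent of the vector, so no random swaps are needed.

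The contributions are as follows:
\begin{itemize}
\item We prove the bound of \citet{ren2018}, with the same complexity terms, from linear algebra and the inequalities of Markov and Jensen. No result of learning theory is invoked, and the data need not be in general position.
\item The bound is two-sided, has constant $6$, and needs only the term of the smaller sample.
\item We make explicit two assumptions left tacit in the original statement, on tied scores and on very small samples, and show that the statement is false without them.
\end{itemize}

\section{Related Works}

We discuss the earlier proofs and then the sources of the ideas used here.

\medskip
{\noindent\bf AUC from PU Data}
The affine relation between AUC and BAUC is Theorem~1 of \citet{ren2018}. Versions for noisy labels appear in \citet{menon2015} and \citet{jain2017}. We rederive it in Section~\ref{sec:bauc}.

\medskip
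{\noindent\bf Uniform Bounds for AUC}
\citet{ren2018}, like \citet{freund2003}, split the error into one empirical process for each sample. They bound each supremum by a growth function times a single tail probability, which amounts to using the inequality of \citet{vc1971}. They then estimate the growth function through the VC dimension. \citet{agarwal2005} use rank-shatter coefficients instead, and \citet{usunier2005} use Rademacher averages over sets of independent pairs.

The shortest earlier route we know is that of \citet{clemencon2008} and \citet[Proposition~1]{clemencon2016}. It writes the statistic as an average of sums of independent terms, following \citet[Section~5]{hoeffding1963}, and then applies the VC argument. Even in a streamlined form such as that of \citet{portier2026}, this argument uses a ghost sample, random swaps and a growth function. The growth function needs its own proof, by the lemma of \citet{sauer1972} together with the VC dimension of halfspaces, or by the recursion of \citet{cover1965}. We keep Hoeffding's averaging, the ghost sample and the use of Jensen's inequality from this line of work.

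\medskip
{\noindent\bf Sample Compression}
Conditioning on the few points that determine a hypothesis is the method of \citet{littlestone1986}; see also \citet{floyd1995}, and \citet[Chapter~4]{devroye1996} for hyperplanes through data points. That a shortest separating vector is determined by a few support vectors is also classical \citep{vapnik1998}. On its own, this method controls only the reconstructed hypotheses. It does not control an arbitrary hypothesis that agrees with one of them on the data, because the two can have different population values. We therefore compress the data and the ghost sample together, which makes the bound uniform. The ingredients are all known, and our contribution is this way of combining them.

\section{Blind AUC Formulation with Feature Selection}

Section~\ref{sec:bauc} relates BAUC to AUC. Section~\ref{sec:sparse} isolates the one property of the sparse classes that the proof uses.

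\subsection{Blind AUC (BAUC)}\label{sec:bauc}

Let $\D_+$ and $\D_-$ be arbitrary distributions on $\R^p$, and let $\D=\pi\D_++(1-\pi)\D_-$ with $0\le\pi<1$. The data are an i.i.d.\ sample $\X_+=(\x_{+,1},\dots,\x_{+,n_+})$ from $\D_+$ and an independent i.i.d.\ sample $\X=(\x_1,\dots,\x_n)$ from $\D$. A score difference $t$ earns the credit
\[
\psi(t)=\1(t>0)+\tau\,\1(t=0),
\]
where $\tau\in[0,1]$ is fixed. \citet{ren2018} take $\tau=1$, and the Mann--Whitney convention is $\tau=1/2$. For independent $\x_+,\x_+'\sim\D_+$, $\x_-\sim\D_-$ and $\x\sim\D$, define
\begin{align*}
\AUC(\w)&=\E\,\psi(\w^\top(\x_+-\x_-)),
&\widehat{\AUC}(\w)&=\frac{\widehat{\BAUC}(\w)-\pi/2}{1-\pi},\\
\BAUC(\w)&=\E\,\psi(\w^\top(\x_+-\x)),
&\widehat{\BAUC}(\w)&=\frac1{nn_+}\sum_{i,j}\psi(\w^\top(\x_{+,i}-\x_j)).
\end{align*}

\begin{theorem}\label{thm:affine}
Let $b(\w)=\pi(\tau-\frac12)\,\PP(\w^\top\x_+=\w^\top\x_+')$. For every $\w\in\R^p$,
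\[
\widehat{\AUC}(\w)-\AUC(\w)=\frac{\widehat{\BAUC}(\w)-\BAUC(\w)+b(\w)}{1-\pi}.
\]
\end{theorem}
\begin{proof}
Since $\w^\top(\x_+-\x_+')$ has a symmetric distribution,
\[
\BAUC(\w)-(1-\pi)\AUC(\w)=\pi\,\E\,\psi(\w^\top(\x_+-\x_+'))=\pi/2+b(\w).
\]
Subtract this from $\widehat{\BAUC}(\w)-(1-\pi)\widehat{\AUC}(\w)=\pi/2$.
\end{proof}

\citet{ren2018} take the chance that one positive sample outranks another to be $1/2$, so they work under the assumption $b(\w)=0$. It holds whenever positive scores tie with probability zero, and it holds for all $\w$ if $\tau=1/2$.

\subsection{Sparse Hypothesis Spaces}\label{sec:sparse}

Let $\G$ be a partition of the $p$ features into groups. The three classes of \citet{ren2018} are listed below, each with two numbers $d\ge1$ and $K$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|l|c|c}
\hline
$\HH$ & Constraint on $\w$ & $d$ & $K$\\ \hline
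$\HH_s$ & at most $s\le p$ nonzero entries & $s$ & $p^s$\\
$\HH_{\G,s}$ & nonzero on at most $s$ groups & $s\max_G|G|$ & $|\G|^s$\\
$\HH_{\G,\s}$ & at most $\s_G$ nonzero entries in each $G$ & $\sum_G\s_G$ & $(\max_G|G|^{\s_G})^{|\G|}$\\ \hline
\end{tabular}
\end{center}
In each case there is a fixed family $\cS$ of at most $K$ feature sets, each of size at most $d$, such that every $\w\in\HH$ is supported in some $S\in\cS$. Indeed, $S$ is specified by listing $s$ features, $s$ groups, or $\s_G$ features from each group $G$. Put
\[
\phi_k=d\log\frac kd+\log K+\log\frac1\delta,
\qquad
\Phi_k=\max\{\phi_k,\,d/2\}.
\]
The three rows of the table give exactly the three expressions for $\phi$ in Theorem~2 of \citet{ren2018}. We have $\phi_k\ge d\log2$, and hence $\Phi_k=\phi_k$, as soon as $k\ge2d$. For $\HH_s$ this already holds when $k\ge2$.

\section{Theoretical Guarantee}

We now state and prove the bound.

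\begin{theorem}\label{thm:main}
Let $m=\min(n,n_+)\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, all $\w\in\HH$ satisfy
\begin{equation}\label{eq:bauc}
\bigl|\widehat{\BAUC}(\w)-\BAUC(\w)\bigr|\le6\sqrt{\Phi_m/m}.
\end{equation}
In particular, suppose that $m\ge2d$, or that $\HH=\HH_s$ and $m\ge2$. Then on the same event all $\w\in\HH$ with $b(\w)=0$ satisfy
\begin{equation}\label{eq:auc}
\bigl|\widehat{\AUC}(\w)-\AUC(\w)\bigr|
\le\frac6{1-\pi}\sqrt{\frac{\phi_m}m}
\le\frac6{1-\pi}\left(\sqrt{\frac{\phi_n}n}+\sqrt{\frac{\phi_{n_+}}{n_+}}\right).
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:affine} it suffices to prove \eqref{eq:bauc}. We may assume $m\ge d$, since otherwise its right side exceeds $1$.

\medskip
\noindent\emph{Step 1: the error is an average of sums of independent terms.}
If $n_+\le n$, draw $J$ uniformly from $\{1,\dots,n\}$ and put $\z_i=\x_{+,i}-\x_{i+J}$ for $i\le m$, reading $i+J$ modulo $n$. If $n<n_+$, shift the positive sample instead. Let $\z_1',\dots,\z_m'$ be fresh independent copies of $\x_+-\x$. For each value of $J$ no data point is used twice, so the $2m$ vectors $\z_i,\z_i'$ are i.i.d. Define
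\[
T(\w)=\sum_{i=1}^m\bigl[\psi(\w^\top\z_i)-\psi(\w^\top\z_i')\bigr],
\]
and let $\E'$ average over $J$ and the $\z_i'$ with the data held fixed. Each positive-unlabeled pair occurs for exactly one value of $J$, so
\begin{equation}\label{eq:avg}
\E'\,T(\w)=m\bigl(\widehat{\BAUC}(\w)-\BAUC(\w)\bigr).
\end{equation}

\noindent\emph{Step 2: every $\w$ can be replaced by the solution of at most $d$ equations.}
List in a fixed order the $6m$ equations
\[
\vv^\top\z_i=y,\qquad \vv^\top\z_i'=y\qquad(i\le m,\ y\in\{-1,0,1\})
\]
in the unknown $\vv$. A \emph{rule} $r$ consists of a set $S\in\cS$ and at most $d$ positions in this list. Let $\vv_r$ be the shortest vector, in Euclidean norm, that is supported in $S$ and solves the selected equations. Put $\vv_r=0$ if there is no solution. The set of rules does not depend on the data, and its size is
\[
M\le K\sum_{k\le d}\binom{6m}k
\le K\Bigl(\frac{6m}d\Bigr)^d\Bigl(1+\frac d{6m}\Bigr)^{6m}
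\le K\Bigl(\frac{6em}d\Bigr)^d.
\]

Take any $\w\in\HH$, supported in $S\in\cS$. For each of the $2m$ vectors $\z$, impose the constraint $\vv^\top\z\ge1$, $\vv^\top\z=0$ or $\vv^\top\z\le-1$ according as $\w^\top\z$ is positive, zero or negative. The vectors supported in $S$ that meet these constraints form a closed set, which contains a large multiple of $\w$. Let $\vv^*$ be a shortest one. It gives the same signs as $\w$, so $T(\vv^*)=T(\w)$.

Let $A$ be the affine space of vectors supported in $S$ that meet with equality all the constraints tight at $\vv^*$. The other constraints are strict at $\vv^*$ and remain true nearby. So $\vv^*$ is a local minimizer of the strictly convex function $\|\cdot\|^2$ on $A$, and hence the unique shortest point of $A$. As there are at most $d$ unknowns, at most $d$ of the tight equations already define $A$. Thus $\vv^*=\vv_r$ for some rule $r$, and
\begin{equation}\label{eq:max}
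|T(\w)|\le R:=\max_r|T(\vv_r)|\qquad\text{for all }\w\in\HH.
\end{equation}

\noindent\emph{Step 3: a Chernoff bound for each rule.}
Fix $\lambda>0$ and a rule $r$. Condition on the at most $d$ pairs $(\z_i,\z_i')$ whose indices occur in its equations. This fixes $\vv_r$, and these pairs contribute at most $d$ to $|T(\vv_r)|$. The remaining summands $\xi$ are independent, have mean zero and lie in $[-1,1]$, so $\E e^{\pm\lambda\xi}\le\cosh\lambda\le e^{\lambda^2/2}$. Summing over both signs and all rules gives
\[
\E e^{\lambda R}\le2M e^{\lambda d+\lambda^2m/2}.
\]
By the inequalities of Markov and Jensen,
\[
\PP(\E'R>d+\lambda m)\le e^{-\lambda d-\lambda^2m}\,\E e^{\lambda R}\le2Me^{-\lambda^2m/2}.
\]
For $\lambda=4\sqrt{\Phi_m/m}$ this is at most $\delta$, because
\[
\log(2M/\delta)\le\phi_m+d\log(12e)\le\phi_m+3.5\,d\le8\Phi_m.
\]
When $\E'R\le d+\lambda m$, \eqref{eq:avg} and \eqref{eq:max} bound the left side of \eqref{eq:bauc} by $d/m+\lambda$ for all $\w\in\HH$. Finally, $d/m\le\sqrt{d/m}\le\sqrt{2\Phi_m/m}$ and $\sqrt2+4<6$.
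\end{proof}

Inequality \eqref{eq:auc} contains the bound of \citet{ren2018} for all three classes. The following observations concern its hypotheses and are not needed for the proof.
\begin{itemize}
\item \emph{The condition $b(\w)=0$ is necessary.} By Theorem~\ref{thm:affine} and \eqref{eq:bauc}, $\widehat{\AUC}(\w)-\AUC(\w)$ tends in probability to $b(\w)/(1-\pi)$ as $m\to\infty$. For $\tau=1$, the original bound therefore fails at every $\w$ that we exclude. An example is $\w=0$ with $\pi>0$.

\item \emph{For very small samples, $\Phi$ cannot be replaced by $\phi$.} Take $\HH_{\G,s}$ with one group and $s=1$, or $\HH_{\G,\s}$ with singleton groups and $\s_G=1$. Then $\HH=\R^p$, $d=p$ and $K=1$. Let $n=n_+=p$ and $\pi=0$, let $\D_+$ be standard Gaussian, and let $\D_-$ be the point mass at $0$. Almost surely some $\w$ has $\w^\top\x_{+,i}=1$ for all $i$, so $\widehat{\AUC}(\w)-\AUC(\w)=1/2$. Yet $\phi_m/m=\log(1/\delta)/p\to0$ as $p\to\infty$.

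\item \emph{The two samples need not be independent of each other,} at the cost of a constant factor. Run the proof without the shift, with $m=n_+$, $\z_i=(\x_{+,i},-1)$, fresh copies $\z_i'$, and weight vectors $(\w,t)\in\HH\times\R$. Run it again with $m=n$ and $\z_i=(-\x_i,1)$. Passing from $(d,\delta)$ to $(d+1,\delta/2)$ turns $\phi_k$ into at most $2\Phi_k+\log2$, so it multiplies $\Phi_k$ by at most $4$. Hence, with probability at least $1-\delta$ and for all $(\w,t)$, the sample means of $\psi(\w^\top\x_+-t)$ and $\psi(t-\w^\top\x)$ are within $12\sqrt{\Phi_{n_+}/n_+}$ and $12\sqrt{\Phi_n/n}$ of their expectations. Now replace the two averages in $\widehat{\BAUC}$ by expectations one at a time, as in \citet{freund2003}. The sum of these two quantities then bounds the left side of \eqref{eq:bauc}.

\item \emph{No measurability assumption is needed.} Each $\vv_r$ is a Borel function of the sample, given by a pseudoinverse, and $R$ is a finite maximum. So $\{\E'R\le d+\lambda m\}$ is a measurable event.
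\end{itemize}

\section{Conclusion}

The AUC generalization bound of \citet{ren2018} follows from one averaging identity, one property of shortest vectors and a Chernoff bound. The sparsity pattern enters only through the size $d$ and the number $K$ of the possible supports, so the same proof covers any other pattern. The rate is that of the original theorem. Its factor $\log(m/d)$ can be removed by chaining with the packing bound of \citet{haussler1995}, at the price of a considerably longer argument.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2005)]{agarwal2005}
S.~Agarwal, T.~Graepel, R.~Herbrich, S.~Har-Peled, and D.~Roth.
\newblock Generalization bounds for the area under the ROC curve.
\newblock \emph{Journal of Machine Learning Research}, 2005.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon2008}
S.~Cl\'emen\c{c}on, G.~Lugosi, and N.~Vayatis.
\newblock Ranking and empirical minimization of $U$-statistics.
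\newblock \emph{The Annals of Statistics}, 2008.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{clemencon2016}
S.~Cl\'emen\c{c}on, I.~Colin, and A.~Bellet.
\newblock Scaling-up empirical risk minimization: Optimization of incomplete $U$-statistics.
\newblock \emph{Journal of Machine Learning Research}, 2016. arXiv:1501.02629.

\bibitem[Cover(1965)]{cover1965}
T.~M. Cover.
\newblock Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\newblock \emph{IEEE Transactions on Electronic Computers}, 1965.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\newblock \emph{A Probabilistic Theory of Pattern Recognition}.
\newblock Springer, 1996.

\bibitem[Floyd and Warmuth(1995)]{floyd1995}
S.~Floyd and M.~Warmuth.
\newblock Sample compression, learnability, and the Vapnik--Chervonenkis dimension.
\newblock \emph{Machine Learning}, 1995.

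\bibitem[Freund et~al.(2003)]{freund2003}
Y.~Freund, R.~Iyer, R.~E. Schapire, and Y.~Singer.
\newblock An efficient boosting algorithm for combining preferences.
\newblock \emph{Journal of Machine Learning Research}, 2003.

\bibitem[Haussler(1995)]{haussler1995}
D.~Haussler.
\newblock Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\newblock \emph{Journal of Combinatorial Theory, Series A}, 1995.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 1963.

\bibitem[Jain et~al.(2017)]{jain2017}
S.~Jain, M.~White, and P.~Radivojac.
\newblock Recovering true classifier performance in positive-unlabeled learning.
\newblock In \emph{AAAI}, 2017. arXiv:1702.00518.

\bibitem[Littlestone and Warmuth(1986)]{littlestone1986}
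N.~Littlestone and M.~Warmuth.
\newblock Relating data compression and learnability.
\newblock Technical report, University of California, Santa Cruz, 1986.

\bibitem[Menon et~al.(2015)]{menon2015}
A.~K. Menon, B.~van Rooyen, C.~S. Ong, and R.~C. Williamson.
\newblock Learning from corrupted binary labels via class-probability estimation.
\newblock In \emph{ICML}, 2015.

\bibitem[Portier(2026)]{portier2026}
F.~Portier.
\newblock A uniform relative deviation inequality for VC-subgraph classes.
\newblock \emph{arXiv:2607.11719}, 2026.

\bibitem[Ren et~al.(2018)]{ren2018}
K.~Ren, H.~Yang, Y.~Zhao, M.~Xue, H.~Miao, S.~Huang, and J.~Liu.
\newblock A robust AUC maximization framework with simultaneous outlier detection and feature selection for positive-unlabeled classification.
\newblock \emph{arXiv:1803.06604}, 2018.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer.
\newblock On the density of families of sets.
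\newblock \emph{Journal of Combinatorial Theory, Series A}, 1972.

\bibitem[Usunier et~al.(2005)]{usunier2005}
N.~Usunier, M.-R. Amini, and P.~Gallinari.
\newblock Generalization error bounds for classifiers trained with interdependent data.
\newblock In \emph{NIPS}, 2005.

\bibitem[Vapnik(1998)]{vapnik1998}
V.~N. Vapnik.
\newblock \emph{Statistical Learning Theory}.
\newblock Wiley, 1998.

\bibitem[Vapnik and Chervonenkis(1971)]{vc1971}
V.~N. Vapnik and A.~Ya. Chervonenkis.
\newblock On the uniform convergence of relative frequencies of events to their probabilities.
\newblock \emph{Theory of Probability and Its Applications}, 1971.

\end{thebibliography}

\end{document}
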